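# A Phase Transition in the Rank Stability of FREL

Claude

*Autonomous unpublished manuscript*

***Abstract*— The feature weighting algorithm FREL has been analyzed through the distance between weight vectors, but evaluated through the Spearman correlation between feature rankings on overlapping subsamples. This paper asks what that evaluation returns when almost all features are noise. The question is answered for the log loss with an L2 regularizer, in the high dimensionality small sample size limit. If two training sets of size $n$ share a fraction $\nu$ of their samples, the score tends to $(6/\pi)\arcsin(K/2)$, where $K$ is either $\nu^2/(2-\nu)$ or $\nu$. With unbalanced classes, $K$ jumps from the first value to the second when the regularization parameter crosses an explicit power of $n$. With balanced classes there is no jump. For 90% subsamples the two scores are 0.720 and 0.891. The limit for ensemble FREL is also obtained. Finally, no ranking algorithm that treats samples and features symmetrically can have an expected limiting score above 0.896 on pure noise.**

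***Index Terms*— Class imbalance, ensemble, feature ranking, hubness, phase transition, rank stability.**

## I. Introduction

FEATURE rankings computed from a few samples and many features are trusted only if they survive a change of the training set. A common check ranks the features on several large subsamples and averages the Spearman correlations between the results [1], [2].

Li *et al.* [3] introduced feature weighting as regularized energy-based learning (FREL), which fits weights to the nearest hit and nearest miss margins of Relief [4]. For an L2 regularizer with parameter $\gamma$, they gave a bound of order $1/(n\gamma)$ on the change of the weights when one term leaves the objective. They then observed that the Spearman score grows with $\gamma$ and with the size of an ensemble. The bound cannot account for the first observation, because shrinking all weights improves weight stability and changes no rank. Moreover, only about 50 of the thousands of genes in such data are thought to matter [3], so the score mostly compares orderings of irrelevant features. How reproducibly does FREL order noise, and why should this depend on $\gamma$?

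Haury *et al.* [5] found empirically that overlapping subsamples give an optimistic picture of stability. The statistics of stability measures for selected subsets are treated in [6], and reproducibility across independent data sets in [7]. The closest exact results give the limiting correlation between M-estimators fitted on overlapping subsamples [8]–[10]. They assume independent covariate vectors that stay the same under subsampling. The covariates of FREL satisfy neither assumption. They are rebuilt from neighbors in each subsample, and in high dimension many samples share one neighbor, called a hub [11], [12]. For edge-count tests, which are linear in a neighbor graph, unequal class sizes are known to expose the statistic to the variance of the degrees [13]. The growth of that variance in logarithmic dimension was recently determined in [14]. The mechanism found below is related, but it acts through a nonlinear fit and is switched on by the regularizer.

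This paper determines the joint limiting distribution of the FREL weights on any fixed number of overlapping training sets. It does so for every power-law choice of $\gamma$ apart from one exponent. The result yields a sharp threshold for rank stability and a formula for the effect of an ensemble. A separate inequality shows that FREL above the threshold is almost as stable on noise as any ranking algorithm can be.

Section II defines the algorithm, the measurement, and the data model. Section III states the results, and Section IV evaluates them at the settings of [3]. Section V concludes. The proofs are in the appendices.

## II. FREL on High-Dimensional Noise

### A. FREL With Log Loss and L2 Regularizer

Let $A$ index $n$ samples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$. Let $N_{\mathcal H}(x_i)$ and $N_{\mathcal M}(x_i)$ be the nearest other samples of $A$, in Manhattan distance, with the same and the opposite label. With absolute values taken componentwise, put

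$$z_i=|x_i-N_{\mathcal H}(x_i)|-|x_i-N_{\mathcal M}(x_i)|.$$

The output of FREL is

$$w_A=\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac1n\sum_{i\in A}\log\big(1+e^{w^Tz_i}\big)+\gamma\|w\|_2^2. \tag{1}$$

As in the stability analysis of [3], $w_A$ is the exact minimizer. Neighbors are computed within each training set, and ties are broken arbitrarily. If a class has fewer than two samples, set $w_A=0$.

### B. Stability Measurement and Ensemble FREL

Sorting the weights gives each feature $f$ a rank $\mathrm{rk}(f)\in\{1,\dots,d\}$. Two rankings are compared by

$$\mathrm{Sim}=1-\frac{6\sum_f(\mathrm{rk}(f)-\mathrm{rk}'(f))^2}{d(d^2-1)}. \tag{2}$$

The protocol of [2], [3] draws a fixed number of independent subsets without replacement, each containing a fraction $\mu\in(0,1)$ of the data. The score $R_{\rm sta}$ is the average of (2) over all pairs of subsets. Ensemble FREL draws $m$ further subsets from each subset, each containing a fraction $\alpha\in(0,1)$ of it. It runs FREL on these and averages either the weights or the ranks.

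### C. Data Model

The samples are i.i.d., with $P(y_i=1)=p\in(0,1)$. Write $x_i=X_i/\sqrt d$ with $X_i\in[0,1]^d$, so that $\|z_i\|_2\le1$. All but $o(\sqrt d)$ features are noise: they are i.i.d. with a law $F$ and independent of the label. The remaining features are arbitrary.

For independent $X,X'\sim F$, take the Hoeffding decomposition [15]

$$|x-x'|=E|X-X'|+h(x)+h(x')+g(x,x'), \tag{3}$$

where $h(x)=E|x-X'|-E|X-X'|$. Define

$$\sigma_1^2=Eh(X)^2,\qquad \sigma_2^2=Eg(X,X')^2,\qquad \rho=\frac{\sigma_1^2}{\sigma_1^2+\sigma_2^2}.$$

Assume $0<\rho<1$. Uniform features have $\rho=1/9$, and Bernoulli($q$) features have $\rho=(1-2q)^2$.

*Definition 1:* A statistic $T_{n,d}$ converges to $T$ in the *high dimensionality small sample size (HDSSS) limit* if, for every $\epsilon>0$,

$$\lim_{n\to\infty}\limsup_{d\to\infty}P(|T_{n,d}-T|>\epsilon)=0.$$

For probability measures, the Prokhorov distance is used. Letting $d$ grow first follows [11], [16].

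## III. Rank Stability Analysis

Throughout, $\gamma=n^{t-1+o(1)}$ for a real number $t$. Thus a constant $\gamma$ has $t=1$. Set

$$t^*=\frac{\rho}{\big(\sqrt2+\sqrt{1-\rho}\big)^2},\qquad \mathcal S(x)=\frac6\pi\arcsin\frac x2 .$$

*Definition 2:* FREL is in the *hub phase* if $p\ne1/2$ and $t>t^*$. It is in the *edge phase* if $p\ne1/2$ and $t<t^*$, or if $p=1/2$ and $t\ne\rho$. Put

$$K(\nu)=\begin{cases}\nu&\text{in the hub phase,}\\[2pt] \nu^2/(2-\nu)&\text{in the edge phase.}\end{cases} \tag{4}$$

### A. Rank Stability of FREL With L2 Regularizer

*Theorem 1:* Let FREL be in either phase. Fix $k$, and let $A_1,\dots,A_k$ be index sets of size $n$ with $|A_l\cap A_{l'}|/n\to\nu_{ll'}$. There are numbers $\Delta_n>0$ such that, in the HDSSS limit, the empirical distribution of the $d$ vectors

$$\frac{\sqrt d}{\Delta_n}\big(w_{A_1}(f),\dots,w_{A_k}(f)\big),\qquad f=1,\dots,d,$$

converges to the centered normal law with covariance matrix $\big(K(\nu_{ll'})\big)$. Consequently,

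$$R_{\rm sta}\to\mathcal S(K(\mu)).$$

*Proof:* See Appendix A.

*Remark 1:* The two limiting scores depend only on $\mu$. The law $F$ affects only the position of the threshold, and every fixed imbalance has the same threshold.

*Remark 2:* The proof writes FREL as a logistic regression without an intercept. Unbalanced classes call for an intercept, and FREL builds one from the hubs. For $t<t^*$, this takes a negligible part of $\|w\|_2^2$. The rest is a sum over pairs formed by a sample and its neighbor, and a term survives resampling only if its pair does. For $t>t^*$, the hubs carry almost all of $\|w\|_2^2$, and a term survives whenever one sample does.

*Remark 3:* The higher score comes with more noise. For $t>0$, the proof gives $\Delta_n\asymp1/(\gamma\sqrt n)$ in the edge phase. In the hub phase it gives $\Delta_n\ge n^\epsilon/(\gamma\sqrt n)$ for some $\epsilon>0$. At constant $\gamma$, imbalance therefore inflates the weights of irrelevant features by a power of $n$ while improving the measured stability.

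### B. Rank Stability of Ensemble FREL

*Theorem 2:* Let FREL be in either phase, fix $m$, and put

$$K_m=\frac{m\,K(\alpha\mu)}{1+(m-1)K(\alpha)}.$$

The following hold in the HDSSS limit.

1. If the weights are averaged, then $R_{\rm sta}\to\mathcal S(K_m)$.
2. If the ranks are averaged and the averages are ranked again, then $R_{\rm sta}$ converges to a number that is at most $\mathcal S(K_m)$.
3. If the averaged ranks are inserted directly into (2), then
$$R_{\rm sta}\to\mathcal S(K(\alpha\mu))+(1-1/m)\big(1-\mathcal S(K(\alpha))\big).$$

*Proof:* See Appendix B.

*Remark 4:* The number $K_m$ increases with $m$ and levels off, as the scores in [3] do. In the hub phase, however,

$$K_m=\mu\,\frac{m\alpha}{m\alpha+1-\alpha}<\mu .$$

Every finite ensemble then orders the features strictly less stably than a single run of FREL. Any gain under convention 3 in this phase arises because averaged ranks contract toward the middle rank.

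### C. A Bound for Arbitrary Ranking Algorithms

*Definition 3:* A possibly randomized algorithm that outputs a permutation of the features is *symmetric* if the law of its output is unchanged by reordering the samples and is equivariant under permuting the features. Separate runs use independent randomness.

*Theorem 3:* Let the samples be i.i.d. from any law that is invariant under permutations of the $d\ge2$ features. Run a symmetric algorithm on two training sets of size $n$ that share $\nu n$ samples. Then

$$E\,\mathrm{Sim}\le\nu^2+\frac3\pi\cdot\frac{2n}{2n-1}\cdot\frac{d^2}{d^2-1}\,\nu(1-\nu). \tag{5}$$

*Proof:* See Appendix C.

*Remark 5:* The Hoeffding decomposition alone gives the bound $\nu$. The constant $3/\pi$ in (5) is best possible, since FREL in the hub phase attains $\mathcal S(\nu)\sim3\nu/\pi$ as $\nu\to0$. From $\arcsin x\ge x+x^3/6$, the limit of (5) exceeds $\mathcal S(\nu)$ by less than $0.01$ for every $\nu$.

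## IV. Values at the Experimental Settings

The experiments of [3] use $\mu=\alpha=0.9$ and $m=20$. Table I evaluates the theorems at these values. It contains no simulated data.

**Table I. Limiting value of $R_{\rm sta}$**

| Method | Edge phase | Hub phase |
|---|---|---|
| Single FREL | 0.720 | 0.891 |
| Averaged weights, $m=20$ | 0.719 | 0.886 |
| Averaged weights, $m\to\infty$ | 0.733 | 0.891 |
| Averaged ranks, not ranked again, $m=20$ | 0.799 | 0.899 |

The limit of (5) is 0.896. It does not apply to the last row, whose outputs are not permutations. In the edge phase, weight averaging first improves on a single run at $m=22$.

For uniform features $t^*=1/50$, and for Bernoulli(0.1) features $t^*\approx0.158$. These exponents are small, so the transition should not be expected to look sharp at $n\approx100$. Real genes are also correlated and unequally distributed. The table is a baseline for the measurement, not a prediction for a particular data set.

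## V. Conclusion

On high-dimensional noise, the rank stability of FREL takes one of two explicit values. Regularization raises it only when the classes are unbalanced, and does so at $\gamma=n^{t^*-1+o(1)}$. Above this threshold, FREL is nearly the most stable ranker of noise that exists. A high score, a score that grows with $\gamma$, and a score that grows with the ensemble size can all occur without any relevant feature. The exponent $t=t^*$ for unbalanced classes, the exponent $t=\rho$ for balanced classes, and rates for simultaneous growth of $n$ and $d$ are not treated here.

## Appendix A
## Proof of Theorem 1

The positive constants $C$ and $c_0$ do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one. Put $\lambda=2n\gamma=n^{t+o(1)}$ and $s(x)=1/(1+e^{-x})$.

### A. Reduction to a Gaussian Model

Let $J_i$ and $L_i$ be the nearest samples to $i$ in $A\setminus\{i\}$ with labels 1 and 0. Then (1) is a ridge logistic regression of $y_i$ on $|x_i-x_{L_i}|-|x_i-x_{J_i}|$, without an intercept.

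The following limit model for the neighbors is of the kind used in [11]. Let $G_j$ and $Z_{ij}=Z_{ji}$ be independent standard normal variables, independent of the labels. Let $J_i$ and $L_i$ maximize, within their classes,

$$S_{ij}=\sqrt\rho\,G_j+\sqrt{1-\rho}\,Z_{ij}.$$

Let $X=(X_j)$ be one further independent feature column with i.i.d. entries of law $F$. Inner products and norms of functions of $X$ are those of $L^2$, with $(G,Z,y)$ held fixed. Define

$$e_j=(1-2y_j)h(X_j),\qquad g_i=g(X_i,X_{L_i})-g(X_i,X_{J_i}),$$

$$v_i=|X_i-X_{L_i}|-|X_i-X_{J_i}|=e_{J_i}+e_{L_i}+g_i .$$

The functions $h(X_j)$ and $g(X_i,X_j)$, $i<j$, are mutually orthogonal. Each pair $\{i,j\}$ occurs in at most two of the $g_i$. Hence

$$\Big\|\sum_i r_ig_i\Big\|^2\le4\sigma_2^2\sum_i r_i^2. \tag{6}$$

Let $W=W_A$ minimize

$$\mathcal L(U)=\sum_{i\in A}\Big[\log\big(1+e^{\langle U,v_i\rangle}\big)-y_i\langle U,v_i\rangle\Big]+\frac\lambda2\|U\|^2 .$$

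It suffices to show that the conditional law of $(W_{A_1},\dots,W_{A_k})/\Delta_n$ given $(G,Z,y)$ converges in probability to the stated normal law.

To see this, fix $n$ and let $d\to\infty$. By (3) and the central limit theorem, the labels and the neighbors in all the sets $A_l$ converge jointly in law to those of the Gaussian model. The $o(\sqrt d)$ exceptional features do not affect this limit. Consider any one of the finitely many configurations of labels and neighbors. The Gram matrix of its covariates converges to $(\langle v_i,v_j\rangle)$. The minimizer is $\lambda^{-1}\sum r_iv_i$, where $r\in[-1,1]^n$ is the unique solution of

$$r_i=y_i-s\Big(\lambda^{-1}\sum_jr_j\langle v_i,v_j\rangle\Big).$$

The same representation holds for finite $d$, and by compactness $r$ is continuous in the Gram matrix. Thus $\sqrt d\,w_A(f)$ equals $W_A$ evaluated at column $f$, up to an error that vanishes uniformly in $f$. The empirical law of the columns converges to the law of $X$. This proves the reduction.

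The statement about $R_{\rm sta}$ follows from the normal limit. Normalized ranks are uniformly close to the values of the limiting marginal distribution function. A normal pair with correlation $x$ has Spearman correlation $\mathcal S(x)$ [17]. The overlap of two random subsets tends in probability to $\mu$.

One deterministic inequality is used in both phases. Suppose $y_i-r_i\in[0,1]$ for all $i$, and write $W(r)=\lambda^{-1}\sum r_iv_i$. Let KL and Ent denote Bernoulli relative entropy and entropy. We have the identity

$$\log(1+e^x)-y_ix=\mathrm{KL}(y_i-r_i\,\|\,s(x))+\mathrm{Ent}(y_i-r_i)-r_ix. \tag{7}$$

Insert (7) into $\mathcal L(W)\le\mathcal L(U)$ and complete the square. For every $U$, this gives

$$\|W-W(r)\|^2\le\|U-W(r)\|^2+\frac2\lambda\sum_iD_i,\qquad D_i=\mathrm{KL}\big(y_i-r_i\,\|\,s(\langle U,v_i\rangle)\big). \tag{8}$$

### B. Estimates for the Neighbors

Define $u$ by $nP(G_1>u)=1$. Then $u^2\sim2\log n$, and w.h.p. all $|G_j|\le u+1$. Put

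$$\tau(a)=1-\frac{(1-\sqrt\rho\,a)^2}{1-\rho}=a^2-\frac{(a-\sqrt\rho)^2}{1-\rho}.$$

The *head* $H_i$ lists the samples $j\in A\setminus\{i\}$ in decreasing order of $S_{ij}$, stopping when both classes have appeared. It determines $J_i$ and $L_i$. The *in-degree* of $j$ is the number of $i\in A$ with $j\in\{J_i,L_i\}$. We also use a fresh query $0\notin A$ with its own independent variables $Z_{0j}$.

*Lemma 1:* Let $n\le|A|\le2n$.

(a) If $0<a\le1$ and $t'>\max(\tau(a),0)$, then w.h.p. every $j$ with $G_j\le au+1$ has in-degree at most $n^{t'}$. Since $\tau(1)<1$, the largest in-degree is $o_P(n)$.

(b) If $0<a<\sqrt\rho$ and $B=\{j:G_j\ge au\}$, then
$$P(H_i\not\subset B)\le n^{-(\sqrt\rho-a)^2/(1-\rho)+o(1)}.$$

(c) For $i\in A\cup\{0\}$, the variable $G_{J_i}$ has a density bounded by $C$, and $G_{J_i}/u\to\sqrt\rho$ in probability. The same holds for $L_i$.

*Proof:* For fixed $i$, the pairs $(S_{ij},y_j)$ are i.i.d., and $S_{ij}$ is standard normal and independent of $y_j$. Fix a small $\epsilon>0$. Outside an event of probability smaller than every power of $1/n$, each $i$ has a score of at least $(1-\epsilon)u$ in each class. Then all scores in all heads are that large.

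For (a), condition on $G$. The number of $i$ with $S_{ij}\ge(1-\epsilon)u$ is binomial, with mean at most $n^{1-(1-\epsilon-\sqrt\rho a)^2/(1-\rho)+o(1)}$. Apply Chernoff's bound and a union bound.

For (b), the event $\{G_j\le au,\ S_{ij}\ge(1-\epsilon)u\}$ is a convex set in the $(G_j,Z_{ij})$ plane. Its point nearest the origin has $G_j=au$. Its probability is therefore at most $n^{-a^2-(1-\epsilon-\sqrt\rho a)^2/(1-\rho)+o(1)}$. Sum over $j$ and let $\epsilon\to0$.

For (c), use the classical representation of concomitants [18]. The variables $G_j-\sqrt\rho S_{ij}$ are $N(0,1-\rho)$ and independent of all the pairs $(S_{il},y_l)$. So $G_{J_i}$ is $\sqrt\rho S_{iJ_i}$ plus an independent $N(0,1-\rho)$ variable. Finally, $S_{iJ_i}/u\to1$. ∎

Now let $|A|=n$ and define

$$q_j=P(j\in\{J_0,L_0\}\mid G,y).$$

These numbers sum to one on each class. Let $p_1=p$ and $p_0=1-p$, and let $\varphi$ be the $N(0,1-\rho)$ density. For $|z|\le u+1$, put

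$$\bar q(z,y)=\Gamma(\beta)\,p_y^{-\beta}\,u^{-1}\varphi(u-\sqrt\rho z),\qquad \beta=\beta(z)=\frac{1-\sqrt\rho z/u}{1-\rho}.$$

Set $\bar q=0$ for other $z$. In the stated range, $\beta$ stays in a compact subset of $(0,\infty)$, and uniformly

$$n\bar q(au,y)=n^{\tau(a)+o(1)}. \tag{9}$$

*Lemma 2:* In probability, $\max_j|q_j/\bar q(G_j,y_j)-1|\to0$.

*Proof:* Fix a class $y$. Let $P_l(x)=P(S_{0l}>u+x/u\mid G)$ and $\Lambda(x)=\sum_{y_l=y}P_l(x)$. For fixed $x$, we have $E\Lambda(x)\to p_ye^{-x}$. Terms with $|G_l|>u+1$ contribute $o(1)$ to this mean, and the other terms are uniformly $o(1)$. By Chebyshev's inequality and monotonicity, $\Lambda(x)\to p_ye^{-x}$ locally uniformly in probability.

For $j$ in the class,

$$q_j=\frac{\varphi(u-\sqrt\rho G_j)}u\int e^{-\beta(G_j)x-x^2/(2(1-\rho)u^2)}\prod_{l\ne j,\ y_l=y}(1-P_l(x))\,dx .$$

The product tends to $\exp(-p_ye^{-x})$, uniformly in $j$ and locally uniformly in $x$. Also

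$$\int e^{-\beta x}\exp(-p_ye^{-x})\,dx=\Gamma(\beta)p_y^{-\beta}.$$

It remains to bound the tails. For $x>0$, the integrand is at most $e^{-\beta x}$. For $x<0$, the product is at most $e^{1-\Lambda(x)}$. The standard normal hazard rate at $z$ is at least $z$. For a small $c_0$, this gives $\Lambda(x)\ge\Lambda(0)e^{c_0|x|}$ on $[-c_0u^2,0]$, and hence an integrable majorant there. The range $x<-c_0u^2$ contributes at most $\exp(1-\Lambda(0)e^{c_0^2u^2})$ to $q_j$. W.h.p. this is smaller than every power of $1/n$. ∎

*Lemma 3:* Let $\phi_i$, $i\in A$, be uniformly bounded Hilbert-space-valued functions of a head. The functions may depend on $(G,y)$. Then

$$\Big\|\sum_i\phi_i(H_i)-\sum_iE[\phi_i(H_0)\mid G,y]\Big\|^2=O_P\Big(1+\sum_iE\|\phi_i(H_i)\|^2\Big).$$

*Proof:* Condition on $(G,y)$. The variable $\phi_i(H_i)$ depends only on row $i$ of $Z$, and rows $i$ and $j$ share only $Z_{ij}$. Let $\phi_{ij}$ be its centered conditional expectation given $Z_{ij}$. The covariance of terms $i$ and $j$ is $E\langle\phi_{ij},\phi_{ji}\rangle$, and $\sum_jE\|\phi_{ij}\|^2\le\operatorname{Var}\phi_i(H_i)$. So the variance of the sum is at most twice the sum of the variances.

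Next, $H_i$ has the conditional law of the head of query 0 after sample $i$ is deleted. That head equals $H_0$ unless $i\in H_0$. The two sums of means therefore differ by at most $C\,E[\,|H_0|\mid G,y]$. Unconditionally, the labels along the ordered list are i.i.d., so $E|H_0|\le C$. ∎

### C. The Edge Phase

Put $\xi_i=y_i-p$. Choose $a\in(0,\sqrt\rho)$ as follows.

- If $p\ne1/2$, take $a=\sqrt{2t^*}$. Then $(\sqrt\rho-a)^2/(1-\rho)=t^*$.
- If $p=1/2$ and $t<\rho$, take $a^2>t$.
- If $p=1/2$ and $t>\rho$, take any $a$.

Let $B=\{j\in\bigcup_lA_l:G_j\ge au\}$. Call $i\in A$ *regular* if $i\notin B$ and $H_i\subset B$. Let $R=R_A$ be the set of regular samples, and let $R^c=A\setminus R$. By Lemma 1(b),

$$E|B|=n^{1-a^2+o(1)},\qquad E|R^c|=o(n),\qquad E|R^c|\le n^{1-t^*+o(1)}\ \text{ if }p\ne\tfrac12. \tag{10}$$

Let $\mathcal F$ be generated by $G$, $Z$, and the labels in $B$. The set $R$ and the neighbors of its members are $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_i$ with $i\notin B$ are i.i.d. and centered.

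*Step 1: Irregular samples.* We claim that

$$\Big\|\sum_{i\in R^c}\xi_iv_i\Big\|=o_P(\sqrt n). \tag{11}$$

The part involving the $g_i$ is bounded by (6) and (10). For the rest, apply Lemma 3 to

$$\phi_i(H)=\xi_i(e_J+e_L)\,\mathbf 1\{i\in B\text{ or }H\not\subset B\}.$$

The centering term is

$$\Big(\sum_{i\in A\cap B}\xi_i\Big)\sum_jq_je_j+\Big(\sum_{i\in A\setminus B}\xi_i\Big)\sum_jq_j'e_j,\qquad 0\le q'_j\le q_j .$$

Both sums of the $\xi_i$ are $O_P(\sqrt n)$. By Lemma 2 and (9), $\sum q_j^2\le2\max q_j\to0$. This proves (11).

*Step 2: A correction that cancels the hubs.* Let $M$ be the $R\times B$ matrix with ones at $(i,J_i)$ and $(i,L_i)$ and zeros elsewhere. The matrix $Q=MM^T$ has rank at most $|B|$ and diagonal entries 2. Put $\ell=\log^2n$ and

$$\delta=Q(Q+\ell I)^{-1}\xi_R ,$$

and extend $\delta$ by zero on $R^c$. For an eigenvalue $x\ge0$,

$$\frac{x^2}{(x+\ell)^2}\le\min\Big(1,\frac x\ell\Big),\qquad \frac{\ell^2x}{(x+\ell)^2}\le\ell .$$

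It follows that

$$E\big[\|\delta\|^2\mid\mathcal F\big]\le|B|,\qquad E\big[\|M^T(\xi_R-\delta)\|^2\mid\mathcal F\big]\le\ell|B|. \tag{12}$$

It also follows that each row of $Q(Q+\ell I)^{-1}$ has squared norm at most $2/\ell$. Hoeffding's inequality and a union bound give $\max_i|\delta_i|\to0$ in probability. Combining (6) and (10)–(12),

$$\Big\|\sum_{i\in A}(\xi_i-\delta_i)v_i-T\Big\|=o_P(\sqrt n),\qquad T=\sum_{i\in R}\xi_ig_i. \tag{13}$$

*Step 3: The minimizer for $t<\rho$.* This step includes the unbalanced edge phase, since $t^*<\rho$. Choose $\kappa\in(0,1)$, $c$, and $b$ such that, for both values of the label,

$$c=2\sigma_2^2\kappa/\lambda,\qquad s(b+c\xi_i)=y_i-\kappa\xi_i .$$

The second condition is equivalent to

$$c=\log\frac{(1-\kappa(1-p))(1-\kappa p)}{\kappa^2p(1-p)},\qquad b=cp+\operatorname{logit}(\kappa p).$$

The logarithm decreases from $\infty$ to 0 on $0<\kappa<1$. So there is a unique solution, in which $\kappa$ increases and $c$ decreases with $\lambda$. Moreover, $2\log(1/\kappa)\le c$ and $|b|\le C(1+c)$. If $p=1/2$, then $b=0$.

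Apply (8) with

$$r_i=\kappa(\xi_i-\delta_i),\qquad U=\frac\kappa\lambda T+\frac b{2\sigma_1^2}\sum_{j\in A\cap B}e_j+U',$$

where $U'$ is chosen below. The vector $r$ is admissible w.h.p., because $\max|\delta_i|\to0$. The $g_i$ with $i\in R$ are orthogonal, since each of their pairs has exactly one member outside $B$. Hence $\langle U-U',v_i\rangle=b+c\xi_i$ for $i\in R$. For every $i$, we have $|\langle U-U',v_i\rangle|\le|b|+2c$.

If $i\in R$ and $\langle U',v_i\rangle=0$, bounding KL by the $\chi^2$ divergence gives

$$D_i\le\frac{\kappa\,\delta_i^2}{p(1-p)}. \tag{14}$$

Suppose first that $\lambda\ge1$, and take $U'=0$. Then $\kappa\ge c_0$, $c\le C/\lambda$, and $|b|\le C$. Since $\mathrm{KL}(s(x)\|s(x'))\le(x-x')^2/8$, we have $D_i\le C(b^2+c^2)$ on $R^c$. By (13) and (14), the right side of (8), multiplied by $(\lambda/\kappa)^2$, is at most

$$o_P(n)+C\big[\lambda^2b^2|B|+\lambda\|\delta\|^2+(\lambda b^2+1)|R^c|\big].$$

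This is $o_P(n)$ by (10) and (12). For $p\ne1/2$ the reason is $t<t^*$. For $p=1/2$ the reasons are $b=0$ and $t<a^2$.

Suppose next that $\lambda<1$. Then $c\ge c_0$ and $|b|\le Cc$. For a large constant $C_1$, take

$$U'=C_1c\sum_{i\in R^c}(2y_i-1)g_i .$$

In $(2y_i-1)g_i$, a pair with different labels always has sign $+$, and a pair with equal labels always has sign $-$. These vectors therefore have nonnegative inner products. So $(2y_i-1)\langle U',v_i\rangle$ lies in $[0,4\sigma_2^2C_1c]$. It is at least $2\sigma_2^2C_1c$ on $R^c$, and it is nonzero for at most $3|R^c|$ indices.

At each of these indices, the loss of $U$ is at most $C\kappa$. On $R^c$, this holds because the signed margin is at least $c\ge\log(1/\kappa)$ when $C_1$ is large. On $R$, it holds because $U'$ only lowers the loss $-\log(1-\kappa|\xi_i|)$. By (7), $D_i\le C\kappa c$ at these indices. Since $\lambda/\kappa=2\sigma_2^2/c$, the right side of (8), multiplied by $(\lambda/\kappa)^2$, is at most

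$$o_P(n)+C\big(|B|+\|\delta\|^2+|R^c|\big)=o_P(n).$$

In both cases, (13) now gives

$$\Big\|\frac\lambda\kappa W-\sum_{i\in R}\xi_ig_i\Big\|=o_P(\sqrt n). \tag{15}$$

*Step 4: The minimizer for $p=1/2$ and $t>\rho$.* Since $\tau(\sqrt\rho)=\rho$, we can choose $a'\in(\sqrt\rho,1)$ and $t'$ with $\tau(a')<t'<t$. Let $R'$ consist of the regular $i$ with $G_{J_i},G_{L_i}\le a'u$. This set is $\mathcal F$-measurable, and $E|R\setminus R'|=o(n)$ by Lemma 1(c).

Take $r=\xi$ and $U=\lambda^{-1}\sum_{i\in R'}\xi_iv_i$. Second moments given $\mathcal F$, together with (11), show that

$$\|\lambda U\|^2=O_P(n),\qquad \Big\|\sum_{i\in R\setminus R'}\xi_iv_i\Big\|^2=o_P(n),\qquad \lambda^2\|U-W(r)\|^2=o_P(n).$$

By Lemma 1(a), w.h.p. $U$ is orthogonal to $e_j$ whenever $j$ has in-degree above $n^{t'}$. Hence

$$\sum_iD_i\le\frac18\sum_i\langle U,v_i\rangle^2\le Cn^{t'}\|U\|^2 .$$

As $n^{t'}=o(\lambda)$, (8) and (11) yield

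$$\Big\|\lambda W-\sum_{i\in R}\xi_iv_i\Big\|=o_P(\sqrt n). \tag{16}$$

*Step 5: The normal limit.* The sums in (15) and (16) both have the form

$$T_A=\sum_{i\in R_A}\xi_i\tilde v_i^A,\qquad \tilde v_i^A=\tilde g(X_i,X_{L_i^A})-\tilde g(X_i,X_{J_i^A}).$$

Here $\tilde g(x,x')$ is $g(x,x')$ or $g(x,x')+h(x')$, and superscripts indicate the training set. Put $\sigma^2=E\tilde g^2$. For $i\in A\cap A'$,

$$\langle\tilde v_i^A,\tilde v_i^{A'}\rangle=\sigma^2\big(\mathbf 1\{J_i^A=J_i^{A'}\}+\mathbf 1\{L_i^A=L_i^{A'}\}\big).$$

Let $|A\cap A'|/n\to\nu$. We have $J_i^A=J_i^{A'}$ exactly when $J_i^{A\cup A'}\in A\cap A'$. To count such $i$, exchangeability lets us treat $A\cap A'$ as a uniform subset of $A\cup A'$, independent of the data. Given the data, the count has mean $n\nu^2/(2-\nu)+o(n)$. Its variance is $o_P(n^2)$, because by Lemma 1(a) only $o_P(n^2)$ pairs of neighbor edges meet. The same holds for $L$. Therefore

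$$\frac1n\sum_{i\in A\cap A'}\langle\tilde v_i^A,\tilde v_i^{A'}\rangle\to\frac{2\sigma^2\nu^2}{2-\nu}. \tag{17}$$

We finish with Hoeffding's two-copy argument [19]. Let $X'$ be an independent copy of $X$. Given $(G,Z,y)$, each $\tilde v_i^A(X)\tilde v_i^{A'}(X)$ is bounded and depends on at most five entries of $X$. Each entry occurs in $o_P(n)$ of these products, uniformly. By Chebyshev's inequality and (10),

$$\frac1n\sum_{i\in R_A\cap R_{A'}}\tilde v_i^A(X)\,\tilde v_i^{A'}(X)$$

has the limit in (17). The same sum with $X'$ in the second factor tends to zero.

Now condition on $\mathcal F$, $X$, and $X'$, and apply Lindeberg's theorem to the independent $\xi_i$. The vectors $(T_{A_l}(X))_l/\sqrt n$ and $(T_{A_l}(X'))_l/\sqrt n$ converge jointly to two independent normal vectors. Each has covariance $2p(1-p)\sigma^2K(\nu_{ll'})$.

Take any bounded continuous function of the first vector. By the joint limit, its conditional expectation given $(G,Z,y)$ has the required limiting mean and a variance tending to zero. With (15) and (16), this proves the theorem in the edge phase.

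### D. The Hub Phase

Exchanging the labels does not change FREL, so let $p>1/2$. In this subsection, $b=\operatorname{logit}p>0$, $\mathcal I=[-1,b+1]$, and $\hat p=n^{-1}\sum_{i\in A}y_i$. Define

$$\omega_j=\frac{\sigma_1^2nq_j}\lambda,\qquad\bar\omega_j=\frac{\sigma_1^2n\bar q(G_j,y_j)}\lambda,\qquad\eta_j=\min(\bar\omega_j,1),\qquad V=nE\eta_j^2 .$$

Let $\eta^*$ be the supremum of the possible values of $\eta_j$.

We may pass to subsequences. Indeed, the assertion is that a numerical sequence tends to zero, namely the expected Prokhorov distance minimized over $\Delta_n$.

*Step 1: Size of the hub contribution.* By (9), $\eta^*=n^{\min(\tau(1)-t,0)+o(1)}$. Also, for every $a\in(0,1)$,

$$V\ge n^{1-a^2+2\min(\tau(a)-t,0)-o(1)} .$$

Take $a$ slightly above $\sqrt{2t^*}$. Then $2t-a^2>0$, and

$$2\tau(a)-a^2=a^2-\frac{2(\sqrt\rho-a)^2}{1-\rho}>0 .$$

Next take $a$ slightly below 1. Then $1-a^2>2(\tau(1)-\tau(a))$, since $\tau'(1)=2\sqrt\rho/(1+\sqrt\rho)<1$. These two choices give, for some $\epsilon>0$ and all large $n$,

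$$V\ge n^{1+\epsilon}/\lambda^2,\qquad V\ge n^\epsilon(\eta^*)^2. \tag{18}$$

*Step 2: Averaging over the queries.* Let $\theta\in\mathbb R^A$ minimize the strongly convex function

$$n\sum_{y_j=1,\ y_l=0}q_jq_l\Big[\log\big(1+e^{\theta_j+\theta_l}\big)-\hat p(\theta_j+\theta_l)\Big]+\frac\lambda{2\sigma_1^2}\sum_j\theta_j^2 .$$

The minimizer depends only on $(G,y)$. It satisfies

$$\theta_j=\omega_j\psi_{y_j}(\theta_j),\qquad\psi_y(x)=\hat p-\sum_{y_l\ne y}q_l\,s(x+\theta_l). \tag{19}$$

Take $U=\sigma_1^{-2}\sum_j\theta_je_j$ and $r_i=y_i-s(\theta_{J_i}+\theta_{L_i})$. Then all $D_i=0$. Apply Lemma 3 to

$$\phi_i(H)=(y_i-s(\theta_J+\theta_L))(e_J+e_L).$$

By (19), the centering term is $\lambda U$. With (6), (8), and (18), we obtain

$$\|W-U\|=O_P(\sqrt n/\lambda)=o_P(\sqrt V). \tag{20}$$

*Step 3: Bounds on $\theta$.* Summing (19) over each class gives

$$\sum_{y_j=1}\theta_j=\sum_{y_j=0}\theta_j. \tag{21}$$

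The decreasing function $\psi_y$ has one zero $\zeta_y$. Each $\theta_j$ has the sign of $\zeta_{y_j}$ and lies between 0 and $\zeta_{y_j}$.

Assume $\hat p>1/2$, which holds w.h.p. If some $\zeta_y\le0$, then (21) makes all $\theta_j\le0$. This gives $\psi_y(0)\ge\hat p-1/2>0$, a contradiction. Hence

$$0<\theta_j<\zeta_{y_j}<\operatorname{logit}\hat p .$$

In particular, w.h.p. $\psi_y'\le-c_0$ on $\mathcal I$, and (19) gives

$$\theta_j\le\omega_j,\qquad\zeta_{y_j}-\theta_j\le C/\omega_j. \tag{22}$$

We also need a perturbation bound. Suppose $\bar\psi'\le-c_0$ on $\mathcal I$, and $\bar\theta\in\mathcal I$ solves $\bar\theta=\bar\omega_j\bar\psi(\bar\theta)$. The function $x-\bar\omega_j\bar\psi(x)$ has slope at least $1+c_0\bar\omega_j$. Evaluating it at $\theta_j$ gives

$$|\theta_j-\bar\theta|\le C\eta_j\Big(|\omega_j/\bar\omega_j-1|+\sup_{\mathcal I}|\psi_{y_j}-\bar\psi|\Big). \tag{23}$$

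*Step 4: The functions $\psi_y$ are asymptotically deterministic.* Along a subsequence, we construct nonrandom functions $\bar\psi_0,\bar\psi_1$, possibly depending on $n$, with these properties:

- $\sup_{\mathcal I}|\psi_y-\bar\psi_y|\to0$ in probability;
- $\bar\psi_y'\le-c_0$ and $|\bar\psi_y|\le1$ on $\mathcal I$;
- both zeros lie in $[0,b]$, and one of them is at least $b/2$.

The derivative of $\log\bar q(z,y)$ is at least $c_0u$ for $|z|\le u+1$. For fixed $C_2$, the condition $1/C_2\le\bar\omega_l\le C_2$ therefore confines $G_l$ to an interval of length $O(1/u)$ in each class. By Lemma 1(c), the sum of $q_l$ over such $l$ tends to zero.

By Lemma 2, the sum of $q_l$ over $\{l:y_l=y,\ \bar\omega_l>1\}$ is within $o_P(1)$ of a sum of i.i.d. nonnegative terms that are uniformly $o(1)$. That sum is bounded in probability, and its variance is $o(1)$ times its mean. It therefore concentrates, and along a subsequence it tends to a constant $\chi_y\in[0,1]$. Now (22) gives, uniformly in $x$,

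$$\psi_y(x)=p-\chi_{1-y}\,s(x+\zeta_{1-y})-(1-\chi_{1-y})\,s(x)+o_P(1). \tag{24}$$

Thus $(\zeta_0,\zeta_1)$ solves, up to $o_P(1)$, the system

$$\chi_{1-y}\,s(\zeta_0+\zeta_1)+(1-\chi_{1-y})\,s(\zeta_y)=p,\qquad y=0,1. \tag{25}$$

Suppose $(\chi_0,\chi_1)\ne(1,1)$. An equation of (25) with $\chi_{1-y}<1$ makes $\zeta_y$ a nonincreasing function of $\zeta_0+\zeta_1$. An equation with $\chi_{1-y}=1$ fixes that sum. So (25) has at most one solution. By compactness, $(\zeta_0,\zeta_1)$ converges in probability to a solution in $[0,b]^2$, and the coordinates of this solution sum to at least $b$. Substituting it into (24) defines $\bar\psi_y$.

Suppose instead that $\chi_0=\chi_1=1$. Then (25) says only that $\zeta_0+\zeta_1\to b$, and (21) supplies the missing equation. For $z\in\mathcal I$, let $\Theta(\omega,z)$ solve

$$\Theta=\omega\big(p-s(\Theta+b-z)\big).$$

Then $\Theta$ lies between 0 and $z$. Implicit differentiation gives $c_0\min(\omega,1)\le\partial_z\Theta\le\min(\omega,1)$. Put

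$$\Pi(z)=\sum_{y_j=1}\Theta(\bar\omega_j,z)-\sum_{y_j=0}\Theta(\bar\omega_j,b-z).$$

By (21), (23), (24), and Lemma 2, $\Pi(\zeta_1)=o_P(\sum\eta_j)$. Since $E\Pi(0)\le0\le E\Pi(b)$, there is a nonrandom $z_n\in[0,b]$ with $E\Pi(z_n)=0$.

The variances of $\Pi(z_n)$ and $\sum\eta_j$ are at most $C\eta^*E\sum\eta_j$. By (18), $\eta^*/E\sum\eta_j\le(\eta^*)^2/V\to0$. Hence $\Pi(z_n)=o_P(\sum\eta_j)$. As $\Pi'\ge c_0\sum\eta_j$, we conclude that $\zeta_1-z_n\to0$. Take

$$\bar\psi_1(x)=p-s(x+b-z_n),\qquad\bar\psi_0(x)=p-s(x+z_n).$$

*Step 5: The normal limit.* Let $\bar\theta_j$ solve $\bar\theta_j=\bar\omega_j\bar\psi_{y_j}(\bar\theta_j)$. All training sets have the same law, so $\bar\theta_j$ is the same function of $(G_j,y_j)$ in each of them.

We have $0\le\bar\theta_j\le C\eta_j$. In the class whose zero is at least $b/2$, we also have $\bar\theta_j\ge c_0\eta_j$. Since $\bar q(z,0)\asymp\bar q(z,1)$, it follows that $\bar V=nE\bar\theta_j^2\asymp V$. By (20) and (23),

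$$\Big\|W_A-\sigma_1^{-2}\sum_{j\in A}\bar\theta_je_j\Big\|=o_P\big(\sqrt{\bar V}\big).$$

By (18) and Chebyshev's inequality,

$$\max_j\bar\theta_j^2/\bar V\to0,\qquad \sum_{j\in A_l\cap A_{l'}}\bar\theta_j^2/\bar V\to\nu_{ll'} .$$

Given $(G,Z,y)$, the $e_j$ are independent, centered, and bounded, with variance $\sigma_1^2$. Lindeberg's theorem gives the required limit with $\Delta_n=\sqrt{\bar V}/\sigma_1$. ∎

## Appendix B
## Proof of Theorem 2

Two inner subsets have limiting overlap $\alpha$ if they come from the same outer subset, and $\alpha\mu$ otherwise. Apply Theorem 1 to the $2m$ inner subsets of two outer subsets. The limit is a pair of normal vectors $N,N'\in\mathbb R^m$ with standard coordinates. The correlation is $K(\alpha)$ within each vector and $K(\alpha\mu)$ between them.

The standardized means $\bar N$ and $\bar N'$ have correlation $K_m$. This proves part 1.

Let $\Phi$ be the standard normal distribution function. Up to a reflection, the normalized average ranks converge to $Y=m^{-1}\sum_l\Phi(N_l)$ and its counterpart $Y'$. Inserted directly into (2), they give

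$$1-6E(Y-Y')^2=1-12\operatorname{Var}Y+12\operatorname{Cov}(Y,Y').$$

Here $12\operatorname{Var}Y=1/m+(1-1/m)\mathcal S(K(\alpha))$ and $12\operatorname{Cov}(Y,Y')=\mathcal S(K(\alpha\mu))$. This proves part 3.

For part 2, the law of $Y$ is continuous. Let $U$ and $U'$ be the uniform variables obtained by applying its distribution function to $Y$ and $Y'$. The limiting score is $12E[UU']-3$.

The deviations of $N$ and of $N'$ from their coordinate means are independent of each other and of $(\bar N,\bar N')$. Since $K_m\ge0$, the conditional expectation $E[U'\mid N]$ is a nondecreasing function of $\bar N$. By the rearrangement inequality, the uniform variable most correlated with such a function is $\Phi(\bar N)$. Hence $E[UU']\le E[\Phi(\bar N)U']$. Likewise, $E[\Phi(\bar N)\mid N']$ is a nondecreasing function of $\bar N'$, so

$$E[UU']\le E[\Phi(\bar N)\Phi(\bar N')].$$

The right side corresponds to the score $\mathcal S(K_m)$. ∎

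## Appendix C
## Proof of Theorem 3

Fix a feature $f$. By symmetry, its rank is uniform on $\{1,\dots,d\}$. Put $Y=(\mathrm{rk}(f)-(d+1)/2)/d$, and define $Y'$ in the same way for the second run. Both have variance $v=(d^2-1)/(12d^2)$, and $E\,\mathrm{Sim}=E[YY']/v$.

The conditional expectation of $Y$ given the samples is a symmetric function of them. Let $v_k$ be the variance of level $k$ of its Hoeffding decomposition [15]. Then $\sum_kv_k\le v$, and orthogonality gives

$$E[YY']=\sum_{k\ge1}v_k\binom{\nu n}k\Big/\binom nk\le v\nu^2+v_1\nu(1-\nu). \tag{26}$$

To bound $v_1$, we correlate $Y$ with its own linear part, as in the $2/\pi$ bound for Boolean functions [20]. Assume $v_1>0$. Write the linear part as $\sqrt{v_1}\,T$, where $T$ is a sum of $n$ i.i.d. centered variables of variance $1/n$. Then $\sqrt{v_1}=E[YT]$.

Add to $Y$ an independent uniform variable on $[-1/(2d),1/(2d)]$. This makes it uniform on $[-1/2,1/2]$ and leaves $E[YT]$ unchanged. Let $F_T^{-1}$ be the quantile function of $T$, and let $T'$ be an independent copy of $T$. The rearrangement inequality gives

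$$\sqrt{v_1}\le\int_0^1\big(x-\tfrac12\big)F_T^{-1}(x)\,dx=\tfrac14E|T-T'| .$$

The sum $T$ need not be close to normal, so we use characteristic functions. The difference of two independent summands has a characteristic function that is nonnegative and at least $1-z^2/n$. Therefore $E\cos(z(T-T'))\ge(1-z^2/n)_+^n$. The identity $|x|=(2/\pi)\int_0^\infty(1-\cos zx)z^{-2}dz$ and an integration by parts give

$$E|T-T'|\le\frac4\pi\int_0^{\sqrt n}\Big(1-\frac{z^2}n\Big)^{n-1}dz=\frac2{\sqrt\pi}\,\frac{\sqrt n\,\Gamma(n)}{\Gamma(n+1/2)} .$$

Log-convexity of $\Gamma$ gives $\Gamma(n)^2\le\Gamma(n+1/2)^2/(n-1/2)$. Hence

$$v_1\le\frac1{4\pi}\cdot\frac{2n}{2n-1}.$$

Substituting this into (26) and dividing by $v$ proves (5). ∎
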